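# Which Shifts Can Make a Domain Generalization Benchmark Well-Specified?

Claude

*Autonomous unpublished manuscript*

## Abstract

Salaudeen, Chiou, Weng and Koyejo call a benchmark *well-specified* if, out of distribution, the best in-distribution classifier loses to the classifier that ignores spurious features. They model the shift as a Lipschitz map $\phi$ of the spurious features and analyze two classes. We ask which maps $\phi$ can produce such a loss in a way that no adjustment of the class intercepts repairs. We answer this for balanced Gaussian tasks with any number $C$ of classes.

**Contributions.** (i) For two classes, a nonlinear shift does no more harm than its worst Jacobian, provided that no Jacobian drives accuracy below chance. (ii) For $C$ classes, one inequality on $C$-tuples of points gives a dichotomy. If it fails, the ratio of the two classifiers' errors is unbounded over tasks. If it holds, the ratio is at most $1+\eta$ on every task whose domain-general class means are $K(\eta)\sqrt{\log C}$ apart, and at most $1$ away from a boundary case. (iii) On such tasks, the critical value of $\mathrm{Lip}(\phi-\mathrm{id})$ is exactly $\tan(\pi/2C)$. Two classes therefore require a shift larger than erasing the spurious features, whereas many classes require only a slight rotation.

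## 1 Introduction

A domain generalization benchmark trains a classifier on one distribution (ID) and tests it on another (OOD). It is meant to reward classifiers that avoid spurious features, yet empirical risk minimization is hard to beat on the standard benchmarks (Gulrajani and Lopez-Paz, 2021). Salaudeen et al. (2025) attribute this to the benchmarks, whose shifts often fail to penalize the use of spurious features. They trace the penalty to a reversal of the spurious correlation or a loss of signal-to-noise ratio, and they propose accuracy on the line as a symptom of its absence. They leave the multiclass theory open.

Consider a curator who builds an OOD split by transforming image backgrounds or colors. The curator controls the transformation, but usually does not know how the classes are arranged in feature space. This suggests a question about the transformation alone: *which shifts are capable of making a benchmark well-specified, and how small can they be?*

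The answer depends on the number of classes. In the Gaussian model, rotating two spurious coordinates by $10^\circ$ is harmless on every well-separated task with at most nine classes, once the intercepts are adjusted. With ten classes, the same rotation can multiply the error by an arbitrarily large factor under every choice of intercepts.

### 1.1 Our Contributions

- We bound two-class OOD accuracy under a nonlinear shift by the signal-to-noise ratio of its worst Jacobian (Theorem 1).
- We characterize the Lipschitz shifts that can impose an unbounded penalty on $C$-class tasks. Every other shift imposes a vanishing penalty or none on well-separated tasks (Theorem 2). The bounds do not depend on the dimension.
- We make the characterization explicit for linear shifts, small shifts and gradient shifts (Theorem 3). This gives the sharp constant $\tan(\pi/2C)$ (Corollary 1).

## 2 Theoretical Analysis: Shifts That Penalize Spurious Features

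### 2.1 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\Phi$ is the standard normal distribution function.

**Definition 1 (Task and Shift).** A *$C$-class task* has a label $Y$ uniform on $\{1,\dots,C\}$, where $C\ge2$. Given $Y=y$, its domain-general and spurious features are independent, with
$$Z_{\rm dg}\sim N(b_y,I_k),\qquad Z_{\rm spu}\sim N(\mu_y,\sigma^2I_l).$$
Its *separation* is $D=\min_{y\ne j}|b_y-b_j|$, which we assume is positive.

A *shift* is a Lipschitz map $\phi:\mathbb R^l\to\mathbb R^l$. Out of distribution, the classifier observes $(Z_{\rm dg},\phi(Z_{\rm spu}))$. The *distortion* of the shift is $\delta(\phi)=\mathrm{Lip}(\phi-\mathrm{id})$.

The identity has distortion $0$, erasure ($\phi=0$) has distortion $1$, and reversal ($\phi=-\mathrm{id}$) has distortion $2$. Nonsingular covariances shared by the classes reduce to Definition 1 by whitening each block. We keep $\sigma$ as a parameter of the task because a nonlinear shift has its own length scale.

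**Definition 2 (Classifiers).** Let $\ell_y(x)=\langle b_y,x\rangle-|b_y|^2/2$. For intercepts $\beta\in\mathbb R^C$, set
$$f_{\rm dg}(x)=\arg\max_y\ell_y(x),\qquad f_\beta(x,z)=\arg\max_y\big\{\ell_y(x)+\sigma^{-2}\langle\mu_y,z\rangle+\beta_y\big\}.$$

The classifier $f_{\rm dg}$ is optimal among those that use only $Z_{\rm dg}$. Its error $\mathrm{err}_{\rm dg}$ is the same ID and OOD. The optimal ID classifier is $f_\beta$ with $\beta^{\rm ID}_y=-|\mu_y|^2/(2\sigma^2)$. We write $\mathrm{err}_\phi(\beta)$ for the OOD error of $f_\beta$. Ties have probability zero because $D>0$.

**Definition 3 (Strongly Well-Specified Split).** Following Salaudeen et al., a split is *well-specified* if $\mathrm{err}_\phi(\beta^{\rm ID})>\mathrm{err}_{\rm dg}$. We define its *penalty* as
$$\mathrm{pen}=\inf_\beta\mathrm{err}_\phi(\beta)\big/\mathrm{err}_{\rm dg},$$
and we call the split *strongly well-specified* if $\mathrm{pen}>1$.

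Every strongly well-specified split is well-specified. Changing $\beta$ leaves all weights on the spurious features intact, so a loss that such a change repairs is weak evidence against those weights.

**Remark 1.** With frozen intercepts, our question has a trivial answer. Suppose $v=\phi(z_0)-z_0\ne0$, take two classes with spurious means $z_0\pm\sigma v$, and let $\sigma\to0$. The spurious part of the score difference is $2\sigma^{-1}\langle v,\phi(Z_{\rm spu})-z_0\rangle$. It tends to $+\infty$ in probability under both classes, so the error tends to $1/2$. Thus every $\phi\neq\mathrm{id}$ is well-specified for some task, merely by displacing a threshold.

### 2.2 Main Results

**Overview.** Theorem 1 treats two classes at every separation. Theorem 2 is the main result and treats any number of classes. Theorem 3 and Corollary 1 turn its condition into explicit tests.

For two classes, put $b=(b_1-b_2)/2$ and $\mu=(\mu_1-\mu_2)/(2\sigma)$. For a matrix $M$, define
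$$\mathrm{SNR}(M)=\frac{|b|^2+\mu^\top M\mu}{\sqrt{|b|^2+|M^\top\mu|^2}}.$$
This is the ratio in Theorem 2 of Salaudeen et al. for the linear shift $M$. Under that shift, a centered threshold has accuracy $\Phi(\mathrm{SNR}(M))$, while $f_{\rm dg}$ has accuracy $\Phi(|b|)$. Under a nonlinear shift, the score need not be Gaussian, and two moments no longer determine its accuracy. We use the Jacobian $J_\phi$ instead, which exists almost everywhere.

**Theorem 1 (A Nonlinear Shift Is No Worse Than Its Worst Jacobian).** *Fix a two-class task, and suppose that $r=\operatorname{ess\,inf}_z\mathrm{SNR}(J_\phi(z))\ge0$.*

1. *For every $\beta$, the OOD accuracies of $f_\beta$ on the two classes satisfy $\Phi^{-1}(\mathrm{acc}_1)+\Phi^{-1}(\mathrm{acc}_2)\ge2r$.*
2. *Some $\beta$ gives OOD accuracy at least $\Phi(r)$. If $\mu_2=-\mu_1$ and $\phi$ is odd, then $\beta^{\rm ID}$ does.*

*Moreover, every shift with $\delta(\phi)\le1$ has $r\ge|b|$, and hence $\mathrm{pen}\le1$. Conversely, if $\mu_1\ne\mu_2$, then for every $\delta>1$ some shift of distortion $\delta$ has $\mathrm{pen}>1$.*

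The proof is in Appendix A.1. For sign-symmetric tasks and odd shifts, the conclusion holds under the original definition of well-specification, with no change of intercepts.

With more classes, a second mechanism appears. A shift can move each class toward the next one around a cycle. An intercept can offset this drift for one pair of classes, but differences of intercepts sum to zero around the cycle. The following condition determines when the drift matters.

**Definition 4 ($C$-Cyclic Shift).** A shift is *$C$-cyclic* if, for all $z_1,\dots,z_C\in\mathbb R^l$, with indices taken modulo $C$,
$$\sum_{i=1}^C\langle z_i,\phi(z_i)-\phi(z_{i-1})\rangle\ \ge\ \frac14\sum_{i=1}^C|\phi(z_i)-\phi(z_{i-1})|^2. \tag{1}$$

Repeating a point shows that a $C$-cyclic shift is $n$-cyclic for $2\le n\le C$. Expanding a square shows that $\phi$ is $2$-cyclic exactly when $\delta(\phi)\le1$.

**Theorem 2 (Dichotomy for Multiclass Shifts).** *For each $\eta\in(0,1/4]$ there is a constant $K(\eta)$, depending only on $\eta$, such that the following holds for every $C\ge2$ and every shift $\phi$.*

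1. *If $\phi$ is not $C$-cyclic, there are $\kappa>0$ and a sequence of $C$-class tasks with $D\to\infty$ on which*
$$\inf_\beta\mathrm{err}_\phi(\beta)\ge\mathrm{err}_{\rm dg}^{\,1-\kappa}.$$
*In particular, $\mathrm{pen}\to\infty$.*
2. *If $\phi$ is $C$-cyclic, every $C$-class task with $D\ge K(\eta)\sqrt{\log C}$ has $\mathrm{pen}\le1+\eta$. If also $\eta\le(1-\delta(\phi)^2)/5$, every such task has $\mathrm{pen}\le1$.*

The proof is in Appendices A.2–A.5. For every shift with $\delta(\phi)\ne1$, the theorem gives an equivalence: the shift is strongly well-specified on tasks of arbitrarily large separation if and only if it violates (1).

Part 2 is uniform in the dimensions, the spurious means and $\sigma$. Up to its constant, the separation $\sqrt{\log C}$ is what $f_{\rm dg}$ needs in order to classify $C$ equidistant classes accurately.

#### 2.2.1 Linear, Small and Gradient Shifts

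**Theorem 3 (Which Shifts Are $C$-Cyclic).**

1. *A real matrix $M$ is $C$-cyclic if and only if, as an operator on $\mathbb C^l$,*
$$\big\|M-\big(1+\mathrm i\cot\tfrac\pi C\big)I\big\|\le\frac1{\sin(\pi/C)}.$$
2. *Every shift with $\delta(\phi)\le\tan\frac{\pi}{2C}$ is $C$-cyclic. If $l\ge2$, every larger distortion is attained by a linear shift that is not $C$-cyclic.*
3. *A shift is $C$-cyclic for all $C$ if and only if it is $2$-Lipschitz and is the gradient of a convex function.*

The proof is in Appendix A.6.

**Corollary 1 (Critical Distortion).** *There is an absolute constant $K$ with the following property. Let $C\ge2$ and $l\ge2$. A strongly well-specified $C$-class split with $D\ge K\sqrt{\log C}$ and distortion at most $\delta$ exists if and only if*
$$\delta>\tan\frac{\pi}{2C}.$$

*Proof.* Existence follows from Theorems 3(2) and 2(1). Nonexistence for $C=2$ follows from Theorem 1. For $C\ge3$, a shift with $\delta(\phi)\le\tan\frac\pi{2C}\le1/\sqrt3$ is $C$-cyclic, and Theorem 2(2) applies with $\eta=2/15$. ∎

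## 3 Related Work

**Conditions for OOD failure.** The closest work is Salaudeen et al. (2025), from which we take the feature decomposition, the Lipschitz shift and the notion of well-specification. Their conditions concern a given binary task. Rosenfeld et al. (2021) and Chen et al. (2022) prove failure in binary Gaussian models when the spurious means are reversed. Teney et al. (2023) give sufficient conditions for a spurious feature to help ID and hurt OOD in linear regression. Li (2026) finds the exact boundary for one binary invariant feature and one binary shortcut. Eastwood et al. (2023) relearn the spurious part of the predictor on the test domain, whereas we keep its weights fixed. We know of no earlier characterization of the harmful maps, or of their dependence on the number of classes.

**Cyclic monotonicity.** Condition (1) is known in another setting. It says that $\phi/2$ is the resolvent of a $C$-cyclically monotone operator (see Bartz et al., 2007). Theorem 3(1) is a resolvent form of Asplund's (1970) criterion for matrices. Theorem 3(3) follows from Rockafellar (1966) and a standard inequality for smooth convex functions. Constructing intercepts from a cycle condition is the argument of Rockafellar, and of Rochet (1987) for prices. Our contribution is to show that this condition governs classification error under shift.

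**Gaussian inequalities and decoding.** Tillich and Zémor (2004) applied Gaussian isoperimetry to decoding regions, and Theorem 1 uses it in a similar spirit. Exponential moments with adjustable per-class offsets are standard in mismatched decoding (Scarlett et al., 2020). Combined with a union bound, they compare error exponents. Theorem 2(2) compares the error probabilities themselves, so it must also control the regions where three classes compete.

## 4 Worked Examples

The numbers in this section are evaluations of Theorem 3. We report no experiments.

A planar rotation by $\theta\in[0,\pi]$ is a normal matrix with eigenvalues $e^{\pm\mathrm i\theta}$. By Theorem 3(1), it is $C$-cyclic exactly when $2\sin(\pi/C-\theta)\ge\sin(\pi/C)$. Equivalently,
$$\theta\le\theta_C:=\frac\pi C-\arcsin\Big(\frac12\sin\frac\pi C\Big).$$

| Classes $C$ | 2 | 3 | 4 | 7 | 9 | 10 | 62 |
|---|---|---|---|---|---|---|---|
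| Critical distortion | 1 | 0.577 | 0.414 | 0.228 | 0.176 | 0.158 | 0.025 |
| Critical angle $\theta_C$ | 60° | 34.3° | 24.3° | 13.2° | 10.2° | 9.1° | 1.5° |

### 4.1 Findings

**A multiclass split can be well-specified without reversal or added variance.** The $10^\circ$ rotation $M$ preserves the covariance of every class. For any difference $\Delta$ of spurious means, $\Delta^\top M\Delta=\cos10^\circ\,|\Delta|^2$. Each pairwise spurious correlation thus keeps more than 98% of its strength. Nevertheless, the penalty is unbounded over ten-class tasks.

**The penalty can require every class.** The same rotation is $9$-cyclic and has distortion below $1$. Take a task from Theorem 2(1) with sufficiently large separation. It is strongly well-specified, but by Theorem 2(2) none of its restrictions to fewer classes is. An audit of class pairs, or even of all proper subsets of classes, can therefore miss the penalty.

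**Many natural transformations are ineffective.** In whitened coordinates, clipping, soft thresholding, shrinking and deleting features are all $1$-Lipschitz gradients of convex functions. Theorem 2(2) applies to them for every number of classes.

### 4.2 Limitations and Future Work

We assume balanced Gaussian classes, conditional independence and population-optimal weights. The intercepts in our upper bounds may depend on $\phi$. These bounds therefore describe what a benchmark penalizes, and they do not provide a learning algorithm.

Two cases remain open for $C\ge3$. We do not know whether the separation assumption can be removed. For $C$-cyclic shifts of distortion exactly $1$, we prove $\mathrm{pen}\le1+\eta$ but not $\mathrm{pen}\le1$.

## 5 Conclusion

On well-separated Gaussian tasks, a cycle inequality determines whether a shift can substantially penalize spurious weights. The length of the cycle is the number of classes. The critical distortion falls from $1$ for two classes to about $\pi/2C$ for many, so conclusions about which shifts are too mild do not carry over from binary benchmarks to multiclass ones.

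## Appendix A Proofs

Let $G$ be a standard Gaussian vector with law $\gamma$. We use two published inequalities.

**Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1974). If a Borel set $A'$ contains the $s$-neighborhood of a Borel set $A$, then $\Phi^{-1}(\gamma(A'))\ge\Phi^{-1}(\gamma(A))+s$.

**Talagrand's inequality** (Talagrand, 1996). Every probability measure $\nu$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. We need its dual form (Bobkov and Götze, 1999): for Lipschitz $F$,
$$\log\mathbb Ee^{F(G)}\le\mathbb E\sup_u\big\{F(u)-\tfrac12|u-G|^2\big\}. \tag{2}$$
To obtain (2), take $\nu\propto e^F\gamma$. The left side equals $\mathbb E_\nu F-\mathrm{KL}(\nu\|\gamma)$, which is at most $\mathbb E[F(U)-\frac12|U-G|^2]$ for an optimal coupling of $U\sim\nu$ with $G$.

### A.1 Proof of Theorem 1: The Worst Jacobian

Write $Z_{\rm dg}=(b_1+b_2)/2+x_0$ and $Z_{\rm spu}=\bar\mu+\sigma x_1$, where $\bar\mu=(\mu_1+\mu_2)/2$. Under the two classes, $x=(x_0,x_1)$ has law $N(\pm p,I)$ with $p=(b,\mu)$. Out of distribution, $f_\beta$ predicts class 1 when
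$$W(x):=\langle b,x_0\rangle+\sigma^{-1}\langle\mu,\phi(\bar\mu+\sigma x_1)\rangle>t:=(\beta_2-\beta_1)/2 .$$

Almost everywhere, $\nabla W=(b,J_\phi^\top\mu)$, so $\langle\nabla W,p\rangle\ge r|\nabla W|$. Hence, for each $u$ with $|u|\le1$, the derivative of $W$ in the direction $p+ru$ is nonnegative almost everywhere. Mollifying the Lipschitz function $W$ and passing to the limit gives
$$W(x+2p+2ru)\ge W(x)\quad\text{for all }x.$$

Let $A_\pm=\{x:W(x\pm p)>t\}$. The last inequality shows that $A_+$ contains the $2r$-neighborhood of $A_-$. Since $\mathrm{acc}_1=\gamma(A_+)$ and $\mathrm{acc}_2=1-\gamma(A_-)$, isoperimetry proves part 1.

Because $b\ne0$, both accuracies are continuous in $t$. Their difference runs from $1$ to $-1$, so some $t$ makes them equal, and then both are at least $\Phi(r)$. If $\bar\mu=0$ and $\phi$ is odd, then $W$ is odd. In that case $t=0$ makes them equal, and this is the threshold of $\beta^{\rm ID}$. This proves part 2.

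Suppose $\delta(\phi)\le1$, and put $q=\mu^\top J_\phi\mu$. Almost everywhere $|J_\phi^\top\mu-\mu|\le|\mu|$, that is, $|J_\phi^\top\mu|^2\le2q$. Therefore
$$\mathrm{SNR}(J_\phi)\ge\frac{|b|^2+q}{\sqrt{|b|^2+2q}}\ge|b|.$$

Finally, let $\delta>1$ and $\mu\ne0$. The matrix $M=(1-\delta)I$ has distortion $\delta$ and $\mathrm{SNR}(M)<|b|$. Its two class-conditional scores are Gaussian with equal variance. The supremum of accuracy over thresholds is thus $\max\{\frac12,\Phi(\mathrm{SNR}(M))\}<\Phi(|b|)$. ∎

### A.2 Lemma 1: Intercepts from the Cycle Inequality

For a cycle $z=(z_1,\dots,z_n)$, put
$$\xi_i=\phi(z_i)-\phi(z_{i-1}),\qquad V(z)=\tfrac14\sum_i|\xi_i|^2-\sum_i\langle z_i,\xi_i\rangle .$$
Thus $\phi$ is $n$-cyclic exactly when $V\le0$. For any vectors $\mu_1,\dots,\mu_n$, summation by parts gives $\sum_i\langle\mu_{i+1}-\mu_i,\phi(z_i)\rangle=-\sum_i\langle\mu_i,\xi_i\rangle$. Completing the square yields
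$$\sum_i\Big(\langle\mu_{i+1}-\mu_i,\phi(z_i)\rangle-|z_i-\mu_i|^2\Big)=V(z)-\sum_i\big|z_i-\mu_i-\tfrac12\xi_i\big|^2. \tag{3}$$

Let $h(t)=(e^{t/4}-1)^2$.

**Lemma 1.** *Let $\sigma=1$, and let $\phi$ be $C$-cyclic with distortion $\delta$. For $y\ne j$, put*
$$A_{yj}=\langle\mu_j-\mu_y,\phi(\mu_y+G)\rangle+\beta_j-\beta_y,\qquad m_{yj}=\mathbb Ee^{A_{yj}/2},\qquad g_{yj}=\min\{|\mu_j-\mu_y|^2,1\}.$$
*There is a single $\beta$ such that, for all $y\ne j$,*
$$0\le1-m_{yj}\le g_{yj},\qquad\mathbb Eh(A_{yj})\le2g_{yj}, \tag{4}$$
$$m_{yj}+m_{jy}-2\le-\tfrac15(1-\delta^2)\,g_{yj}. \tag{5}$$

*Proof.* Let $c_{yj}=2\log\mathbb E\exp\big(\frac12\langle\mu_j-\mu_y,\phi(\mu_y+G)\rangle\big)$. By (2),
$$c_{yj}\le\mathbb E\sup_z\big\{\langle\mu_j-\mu_y,\phi(z)\rangle-|z-\mu_y-G|^2\big\}. \tag{6}$$
Sum (6) around a cycle of distinct classes, using the same $G$ in each term. For each value of $G$, identity (3) applied to the means $\mu_y+G$ shows that the sum of the suprema is nonpositive. Hence no directed cycle has positive total $c$-weight.

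Let $\beta_y$ be the largest weight of a simple path starting at $y$, with the empty path allowed. Deleting a cycle from a walk cannot decrease its weight, so $\beta_y\ge c_{yj}+\beta_j$. This says that $m_{yj}\le1$.

Fix $y\neq j$ and put $\Delta=\mu_j-\mu_y$. Jensen's inequality gives $\mathbb EA_{jy}\le0$. Since $\delta\le1$, the map $\phi$ is $2$-Lipschitz, so
$$\mathbb EA_{yj}\ge\mathbb EA_{yj}+\mathbb EA_{jy}=\mathbb E\langle\Delta,\phi(\mu_y+G)-\phi(\mu_j+G)\rangle\ge-2|\Delta|^2 .$$
Applying Jensen's inequality again gives $m_{yj}\ge e^{-|\Delta|^2}$ and $\mathbb Eh(A_{yj})\le2-2e^{-|\Delta|^2/2}$. These bounds imply (4).

For (5), add (6) for $(y,j)$ and $(j,y)$, with variables $z$ and $z'$, and put $v=z-z'$. The two squared distances sum to at least $\frac12|v+\Delta|^2$. Therefore
$$c_{yj}+c_{jy}\le\sup_v\big\{\langle\Delta,v\rangle+\delta|\Delta||v|-\tfrac12|v+\Delta|^2\big\}=-\tfrac12(1-\delta^2)|\Delta|^2 .$$
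Thus $m_{yj}m_{jy}\le e^{-x}$, where $x=(1-\delta^2)g_{yj}/4\le1/4$. Both factors are at most $1$, so
$$m_{yj}+m_{jy}-2\le m_{yj}m_{jy}-1\le e^{-x}-1\le-\tfrac78x .$$
Since $7/32>1/5$, this proves (5). ∎

### A.3 Lemma 2: Three Competing Classes

For a true class $y$ and $j\ne y$, write $d_j=|b_j-b_y|$ and
$$L_j(x)=\ell_y(x)-\ell_j(x)=\tfrac12\big(|x-b_j|^2-|x-b_y|^2\big).$$
We suppress the dependence on $y$, and we write $L_j$ for $L_j(Z_{\rm dg})$ under $Y=y$. Then $L_j\sim N(d_j^2/2,d_j^2)$, with density
$$p_j(t)=w_{yj}\,e^{t/2-t^2/(2d_j^2)},\qquad w_{yj}=w(d_j),\qquad w(d)=\frac{e^{-d^2/8}}{d\sqrt{2\pi}}. \tag{7}$$
The function $w$ is decreasing, and $w_{yj}=w_{jy}$.

Call an array $g$ *admissible* if $g_{yj}=g_{jy}\ge0$ and $g_{yj}\le2(g_{yi}+g_{ij})$ for distinct $y,i,j$. The array in Lemma 1 is admissible, and so is $g\equiv1$.

**Lemma 2.** *Let $T\ge4$ and $D^2\ge8T$, and let $g$ be admissible. Suppose $b_y,b_i,b_j$ are affinely independent. Let $Q_{ij}$ be the maximum of the joint density of $(L_i,L_j)$ on $[-T,T]^2$, and put $S_{yij}=w_{yi}g_{yi}+w_{yj}g_{yj}+w_{ij}g_{ij}$. Then*
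$$w_{yj}g_{yj}\Pr(L_i<0\mid L_j=0)\le2e^{-D^2/128}S_{yij}, \tag{8}$$
$$Q_{ij}\frac{d_i}{d_j}\,g_{yj}\le2e^{T-D^2/32}S_{yij}. \tag{9}$$

*Proof of (8).* Let $u\le v$ be the distances from $b_i$ to the other two points. Given $L_j=0$, the vector $Z_{\rm dg}$ is a standard Gaussian on the hyperplane bisecting $b_y$ and $b_j$, centered at their midpoint. So $L_i$ is conditionally Gaussian with mean $(u^2+v^2-d_j^2)/4$. Its standard deviation is the distance from $b_i$ to the line through $b_y$ and $b_j$, which is at most $u$.

If $v^2\ge d_j^2-D^2/2$, the mean is at least $u^2/8$. The probability is then at most $\Phi(-u/8)\le e^{-D^2/128}$, which gives (8). Otherwise, $w_{yj}\le e^{-D^2/16}\min\{w_{yi},w_{ij}\}$, and (8) follows from admissibility.

*Proof of (9).* Let $s_1\ge s_2\ge s_3$ be the side lengths of the triangle, and let $R$ be its circumradius. Twice its area is $H=s_1s_2s_3/(2R)$.

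Fix $(t_i,t_j)\in[-T,T]^2$. Let $x$ be the point in the plane of the triangle with $L_i(x)=t_i$ and $L_j(x)=t_j$, and put $r=|x-b_y|$. The joint density at $(t_i,t_j)$ equals $e^{-r^2/2}/(2\pi H)$. We bound $r$ from below in two ways.

First, the circumcenter $o$ satisfies $L_i(o)=L_j(o)=0$. The basis dual to $(b_i-b_y,\,b_j-b_y)$ has lengths $d_j/H$ and $d_i/H$. Hence
$$|x-o|\le\frac{2Ts_1}{H}=\frac{4TR}{s_2s_3}\le\frac R2,$$
and so $r\ge R/2$.

Second, the squared distance from $x$ to each vertex is at most $r^2+2T$. By the parallelogram law, its squared distance to the midpoint of either of the two longest sides is at most $r^2+2T-s_2^2/4$. These midpoints are $s_3/2$ apart, so one of them is at least $s_3/4$ from $x$. Thus
$$r^2\ge r_0^2:=\frac{s_2^2}4+\frac{s_3^2}{16}-2T .$$
Our assumptions give $1\le r_0\le s_2$ and $s_3\ge5$.

The function $re^{-r^2/2}$ decreases for $r\ge1$. Using $R\le2r$, we obtain
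$$Q_{ij}\le\frac{2r_0e^{-r_0^2/2}}{\pi s_1s_2s_3}\le e^{T-D^2/32}\,\frac{e^{-s_2^2/8}}{s_1\sqrt{2\pi}} .$$
Now use $d_i\le s_1$. If $d_j\le s_2$, then $Q_{ij}d_i/d_j\le e^{T-D^2/32}w_{yj}$, which gives (9). If $d_j>s_2$, then
$$Q_{ij}d_i/d_j\le e^{T-D^2/32}w(s_2)=e^{T-D^2/32}\min\{w_{yi},w_{ij}\},$$
and (9) follows from admissibility. ∎

### A.4 Lemma 3: From Exponential Moments to Classification Error

For $a=(a_j)_{j\ne y}$, let
$$\mathcal E_y(a)=\Pr(L_j<a_j\text{ for some }j\ne y).$$
This is the error on class $y$ when each competitor $j$ receives an extra score $a_j$. In particular, $\sum_y\mathcal E_y(0)=C\,\mathrm{err}_{\rm dg}$. Sums over $y\ne j$ below run over ordered pairs.

**Lemma 3.** *For each $\eta>0$ there is $K(\eta)$ such that the following holds whenever $D\ge K(\eta)\sqrt{\log C}$. Let $g$ be admissible. Let $A_y=(A_{yj})_{j\neq y}$ be any random vectors satisfying (4), where $m_{yj}=\mathbb Ee^{A_{yj}/2}$. Then*
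$$\sum_y\big(\mathbb E\,\mathcal E_y(A_y)-\mathcal E_y(0)\big)\le\sum_{y\ne j}w_{yj}\big(2(m_{yj}-1)+\eta g_{yj}\big). \tag{10}$$

*Proof.* We may assume that the $b_y$ are affinely independent. Otherwise, append to $b_y$ the vector $\varepsilon$ times the $y$th basis vector of $\mathbb R^C$, and let $\varepsilon\to0$. This does not decrease $D$. Both sides of (10) converge, the left by dominated convergence because no $L_j$ has an atom.

Fix $T\ge4$, to be chosen later, and assume $D^2\ge8T$. In Steps 1–3, the class $y$ is fixed and $w_j=w_{yj}$.

*Step 1: Derivatives.* We have $\partial_j\mathcal E_y(a)=p_j(a_j)\pi_j(a)$, where
$$\pi_j(a)=\Pr(L_i\ge a_i\text{ for all }i\ne y,j\mid L_j=a_j).$$
Write $L_i=\rho_{ij}L_j+L_i'$, where the vector $(L_i')_i$ is independent of $L_j$ and $|\rho_{ij}|\le d_i/d_j$. Then $\pi_j(a)$ is the probability that $L_i'\ge a_i-\rho_{ij}a_j$ for all $i\ne y,j$. Consequently,
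$$|\pi_j(a)-\pi_j(0)|\le\sum_{i\ne y,j}\Pr\big(L_i'\text{ lies between }0\text{ and }a_i-\rho_{ij}a_j\big).$$

Let $a\in[-T,T]^{C-1}$ and $s\in[0,1]$. The density of $L_i'$ at $s(a_i-\rho_{ij}a_j)$ is the joint density of $(L_i,L_j)$ at $(sa_i,sa_j)$, divided by $p_j(sa_j)$. By (7), $p_j(sa_j)\ge w_je^{-T}$. Therefore
$$w_j|\pi_j(a)-\pi_j(0)|\le e^T\sum_{i\ne y,j}Q_{ij}\Big(|a_i|+\frac{d_i}{d_j}|a_j|\Big). \tag{11}$$

*Step 2: Bounded scores.* Abbreviate $\pi_j=\pi_j(0)$ and $B_j=\sum_{i\ne y,j}Q_{ij}d_i/d_j$. For $a\in[-T,T]^{C-1}$,
$$\mathcal E_y(a)-\mathcal E_y(0)=\sum_jw_ja_j\int_0^1e^{sa_j/2}\Big[e^{-s^2a_j^2/(2d_j^2)}\pi_j(sa)\Big]ds .$$
The bracket differs from $\pi_j$ by at most $a_j^2/(2D^2)+|\pi_j(sa)-\pi_j|$. Apply (11), the symmetry $Q_{ij}=Q_{ji}$, and the inequality $2|a_ia_j|\le(d_i/d_j)a_j^2+(d_j/d_i)a_i^2$. This gives
$$\mathcal E_y(a)-\mathcal E_y(0)\le\sum_j2w_j\pi_j(e^{a_j/2}-1)+\sum_ja_j^2\Big(\frac{Te^{T/2}}{2D^2}w_j+2e^{3T/2}B_j\Big). \tag{12}$$

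*Step 3: Arbitrary scores.* Let $\hat a$ be $a$ with each coordinate clipped to $[-T,T]$. By a union bound and (7),
$$\mathcal E_y(a)\le\mathcal E_y(\hat a)+\sum_{j:\,a_j>T}2w_j\big(e^{a_j/2}-e^{T/2}\big).$$
Since $T\ge4$, we have $e^{t/2}\le3h(t)$ for $t>T$, and $1\le3h(t)$ for $t<-T$. Checking the cases $a_j>T$, $a_j<-T$ and $|a_j|\le T$ gives
$$\pi_j(e^{\hat a_j/2}-1)+(e^{a_j/2}-e^{T/2})_+\le\pi_j(e^{a_j/2}-1)+3\big(1-\pi_j+e^{-T/2}\big)h(a_j).$$
Also, $\hat a_j^2\le16e^{T/2}h(\hat a_j)\le16e^{T/2}h(a_j)$. Applying (12) to $\hat a$, we conclude that every $a$ satisfies
$$\mathcal E_y(a)-\mathcal E_y(0)\le\sum_j2w_j\pi_j(e^{a_j/2}-1)+\sum_jh(a_j)\Big(6w_j(1-\pi_j)+6e^{-T/2}w_j+\frac{8Te^T}{D^2}w_j+32e^{2T}B_j\Big).$$

*Step 4: Summation.* Substitute $a=A_y$ and take expectations. By (4), we have $\mathbb Eh(A_{yj})\le2g_{yj}$ and $\pi_j(m_{yj}-1)\le m_{yj}-1+(1-\pi_j)g_{yj}$. Hence
$$\mathbb E\,\mathcal E_y(A_y)-\mathcal E_y(0)\le\sum_j2w_j(m_{yj}-1)+\sum_jg_{yj}\Big(14w_j(1-\pi_j)+12e^{-T/2}w_j+\frac{16Te^T}{D^2}w_j+64e^{2T}B_j\Big).$$

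Sum over $y$, and put $S=\sum_{y\ne j}w_{yj}g_{yj}$. Use $1-\pi_j\le\sum_{i\neq y,j}\Pr(L_i<0\mid L_j=0)$ together with (8), and bound the terms containing $B_j$ by (9). The sum of $S_{yij}$ over ordered triples is $3(C-2)S$. So the left side of (10) is at most $\sum_{y\ne j}2w_{yj}(m_{yj}-1)$ plus
$$\Big(12e^{-T/2}+\frac{16Te^T}{D^2}+84\,Ce^{-D^2/128}+384\,Ce^{3T-D^2/32}\Big)S .$$

Choose $T\ge4$ with $12e^{-T/2}\le\eta/2$. If $D^2\ge K^2\log C$ and $K^2\ge128$, then $D^2\ge K^2\log2$ and $Ce^{-D^2/128}\le2^{1-K^2/128}$. A sufficiently large $K$, depending only on $\eta$, therefore ensures $D^2\ge8T$ and makes the other three terms sum to at most $\eta/2$. ∎

### A.5 Proof of Theorem 2: The Dichotomy

*Part 1.* Choose $z_1,\dots,z_C$ with $V(z)>0$, and set
$$\mu_i=z_i-\xi_i/2,\qquad u_i=|z_i-\mu_i|^2,\qquad v=V(z)/(2C).$$
Choose $\varepsilon>0$ so that $|\langle\mu_{i+1}-\mu_i,\phi(z')-\phi(z_i)\rangle|\le v$ whenever $|z'-z_i|\le\varepsilon$. Choose $\lambda>0$ with $\lambda^2\ge2(u_i+v)^2/v$ for all $i$. Let the $b_y$ form a regular simplex with side $\lambda/\sigma$. We will let $\sigma\to0$.

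Fix any $\beta$. The differences $\beta_{i+1}-\beta_i$ sum to zero, so by (3) some $i$ satisfies
$$\sigma^2(\beta_{i+1}-\beta_i)+\langle\mu_{i+1}-\mu_i,\phi(z_i)\rangle\ge u_i+2v .$$
Given $Y=i$, class $i+1$ therefore outscores class $i$ on the intersection of two independent events:
$$|Z_{\rm spu}-z_i|\le\varepsilon\qquad\text{and}\qquad L_{i+1}<(u_i+v)/\sigma^2 .$$
Averaging the Gaussian density over antipodal points of the ball shows that the first event has probability at least $e^{-u_i/(2\sigma^2)}\Pr(\sigma|G|\le\varepsilon)$. The second has probability $\Phi(-x_i/\sigma)$, where $x_i=\lambda/2-(u_i+v)/\lambda\ge0$. Moreover,
$$\frac{u_i}2+\frac{x_i^2}2=\frac{\lambda^2}8-\frac v2+\frac{(u_i+v)^2}{2\lambda^2}\le\frac{\lambda^2}8-\frac v4 .$$

There are finitely many indices $i$. Hence, uniformly in $\beta$,
$$\mathrm{err}_\phi(\beta)\ge\exp\Big(-\frac{\lambda^2/8-v/4+o(1)}{\sigma^2}\Big).$$
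A union bound gives $\mathrm{err}_{\rm dg}\le Ce^{-\lambda^2/(8\sigma^2)}$. The claim follows for small $\sigma$ with $\kappa=v/\lambda^2\in(0,\frac12]$.

*Part 2.* Replace $\mu_y$ by $\mu_y/\sigma$ and $\phi$ by $z\mapsto\phi(\sigma z)/\sigma$. This preserves the errors, the distortion and (1), so we may assume $\sigma=1$.

Take $\beta$, $A_{yj}$ and $g$ from Lemma 1. By conditional independence, $C\,\mathrm{err}_\phi(\beta)=\sum_y\mathbb E\,\mathcal E_y(A_y)$. Lemma 3, the symmetry of $w$ and (5) give
$$C\big(\mathrm{err}_\phi(\beta)-\mathrm{err}_{\rm dg}\big)\le\Big(\eta-\frac{1-\delta(\phi)^2}5\Big)\sum_{y\ne j}w_{yj}g_{yj}. \tag{13}$$
If $\eta\le(1-\delta(\phi)^2)/5$, this proves $\mathrm{pen}\le1$.

In general, the right side of (13) is at most $\eta\sum_{y\ne j}w_{yj}$. To bound this sum, apply Lemma 3 with $A_{yj}\equiv-2$ and $g\equiv1$, which satisfy (4). Since $\mathcal E_y\ge0$ and $\eta\le1/4$,
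$$-C\,\mathrm{err}_{\rm dg}\le\big(2e^{-1}-2+\tfrac14\big)\sum_{y\ne j}w_{yj}\le-\sum_{y\ne j}w_{yj}.$$
Thus (13) gives $\mathrm{err}_\phi(\beta)\le(1+\eta)\,\mathrm{err}_{\rm dg}$. ∎

### A.6 Proof of Theorem 3: Linear, Small and Gradient Shifts

*Part 1.* For $\phi=M$, extend the quadratic form $V$ to complex vectors by adding its values on the real and imaginary parts. This does not affect whether $V\le0$. Expand $z_j=\sum_\omega\omega^jv_\omega$ over the $C$th roots of unity, and put $\zeta_\omega=2/(1-\bar\omega)$ for $\omega\ne1$. Parseval's identity gives
$$-V(z)=\frac C4\sum_{\omega\ne1}|1-\omega|^2\Big(2\operatorname{Re}\big(\bar\zeta_\omega\,v_\omega^*Mv_\omega\big)-|Mv_\omega|^2\Big).$$
The vectors $v_\omega$ are arbitrary. So $M$ is $C$-cyclic exactly when, for each $\zeta=\zeta_\omega$,
$$2\operatorname{Re}(\bar\zeta\,v^*Mv)\ge|Mv|^2\quad\text{for all }v\in\mathbb C^l. \tag{14}$$

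The numbers $\zeta_\omega$ are $1-\mathrm i\cot(\pi q/C)$ for $q=1,\dots,C-1$. They lie on the segment with endpoints $1\pm\mathrm i\cot(\pi/C)$, and they include both endpoints. Inequality (14) is affine in $\zeta$. It is also invariant under conjugating $\zeta$, because $M$ is real. One endpoint therefore suffices. Finally, (14) is equivalent to $\|M-\zeta I\|\le|\zeta|$, and $|\zeta|=1/\sin(\pi/C)$ at the endpoints.

*Part 2.* Let $\delta=\delta(\phi)$, and put
$$u_i=z_i-z_{i-1},\qquad n_i=\xi_i-u_i,\qquad c_i=\frac{z_i+z_{i-1}}2-\frac1C\sum_jz_j .$$
Then $|n_i|\le\delta|u_i|$, $\sum_in_i=0$ and $\sum_i\langle z_i,u_i\rangle=\frac12\sum_i|u_i|^2$. Expanding $V$ gives
$$-V(z)=\frac14\sum_i\big(|u_i|^2-|n_i|^2\big)+\sum_i\langle c_i,n_i\rangle .$$
Every $C$th root of unity $\omega\ne1$ satisfies $|1+\omega|\le\cot(\pi/C)\,|1-\omega|$. By Parseval's identity, $\sum_i|c_i|^2\le\frac14\cot^2(\pi/C)\sum_i|u_i|^2$. The Cauchy–Schwarz inequality now yields
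$$-V(z)\ge\frac14\Big(1-\delta^2-2\delta\cot\frac\pi C\Big)\sum_i|u_i|^2 .$$
The right side is nonnegative when $\delta\le1/\sin(\pi/C)-\cot(\pi/C)=\tan\frac{\pi}{2C}$.

For sharpness, let $N$ be a quarter turn on a plane and zero on its orthogonal complement. The matrix $M=I+\delta N$ has distortion $\delta$ and eigenvalue $1-\mathrm i\delta$. The norm in part 1 is therefore at least $\delta+\cot(\pi/C)$. This exceeds $1/\sin(\pi/C)$ when $\delta>\tan\frac\pi{2C}$.

*Part 3.* Suppose (1) holds for all $C$. The case $C=2$ shows that $\phi$ is $2$-Lipschitz. Dropping the right side of (1) shows that $\sum_i\langle\phi(z_{i-1}),z_i-z_{i-1}\rangle\le0$ on every cycle. By Rockafellar's (1966) theorem, a map with this property satisfies $\phi(z)\in\partial F(z)$ for all $z$, for some convex function $F$. Since $\phi$ is continuous, $F$ is differentiable and $\phi=\nabla F$.

Conversely, a convex function $F$ with $2$-Lipschitz gradient $\phi$ satisfies
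$$F(z')\ge F(z)+\langle\phi(z),z'-z\rangle+\tfrac14|\phi(z')-\phi(z)|^2$$
(Nesterov, 2004, Theorem 2.1.5). Summing over $(z,z')=(z_{i-1},z_i)$ gives (1). ∎
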